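# On the Sample Complexity of Markov Blanket Discovery and the Value of a Causal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable with $k$ binary causes has a conditional probability table with $2^k$ rows. Without faithfulness or noiseless mechanisms, known methods for finding the causes use nearly one sample per row or more. We determine how many samples are actually needed. First, we find the minimax sample complexity of approximate Markov blanket discovery, up to universal constants in all parameters. It grows as the $6/7$ power of the table size. Second, we consider finding a nearly compatible causal graph of in-degree $k$. With a known causal order, this takes $2^{(6/7+o(1))k}$ samples. Without one, it takes $2^{(1+o(1))k}$ samples. Knowledge of the order therefore saves a factor exponential in $k$, even against the best possible algorithm.

## 1 Introduction

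A decision-maker often needs to know which variables drive an outcome, and has no need for the mechanism itself. For discrete data, learning the mechanism takes about one sample per configuration of the causes. Identifying the causes might be much cheaper.

Wadhwa and Dong (2021) analyzed causal discovery by running many sublinear conditional independence (CI) tests on one data set and controlling the family-wise error rate. They then measured domain expertise by the samples it saves. Their analysis assumes faithfulness and a minimum level of dependence, and it measures savings by comparing upper bounds.

We apply their idea to a problem they do not consider: finding the causes when nothing is assumed except sparsity. Causes may then act only jointly, so tests between single variables do not suffice. Known CI testers for whole sets of variables cost more than learning the table.

This paper makes two contributions.

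- We determine the sample complexity of finding an approximate Markov blanket of size $k$ (Theorems 1 and 2). A sparsity prior says that one of many CI statements is true. We exploit this with a test that only needs power when the rival candidate is correct, and combine these tests by a Bonferroni correction. To our knowledge, this is the first bound that is polynomially smaller than the table size for arbitrary noisy mechanisms and arbitrary covariate distributions.
- We show that a known causal order lowers the minimax exponent of structure discovery from $1$ to exactly $6/7$ (Theorems 3 and 4). In contrast, for learning the distribution, even the whole graph leaves the exponent unchanged.

Section 2 discusses earlier work, and Section 3 gives definitions and tools. Section 4 treats Markov blankets, Section 5 treats causal graphs, and Section 6 concludes.

## 2 Related Work

Let $K$ be the number of configurations of $k$ out of $N$ covariates. For noiseless labels and binary covariates, Beretta, Harms and Koch (2026) showed that feature selection takes $\Theta\big(\epsilon^{-1}\big(\sqrt{K\log\binom Nk}+\log\binom Nk\big)\big)$ samples. Their algorithm discards a set when two samples agree on it and have different labels, so it does not tolerate noise.

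For noisy labels, Choo et al. (2024) find an approximate Markov blanket with a sample size exponential in $N$, without needing to know $k$. When $k$ is known, one can fit every table or estimate conditional entropies (Höffgen, 1993; Friedman and Yakhini, 1996; Gao and Aragam, 2021). Those bounds are at least of order $K/\log K$, the cost of entropy estimation (Valiant and Valiant, 2011; Wu and Yang, 2016).

Canonne et al. (2018) found the exponents $6/7$ and $7/8$ for testing independence of two *binary* variables given a $K$-valued one. Comparing two candidate blankets instead involves a binary and a $K$-valued variable, given another $K$-valued variable. Their bound for that test is of order $K^{4/3}$. We show that the binary exponents nevertheless govern blanket discovery.

Our test uses one model's fitted values to refute another, as does the J-test of Davidson and MacKinnon (1981). It splits the sample in the manner of Lundborg et al. (2024). Our blanket lower bound adapts the random signs of Paninski (2008), and the three-moment matching and heavy bins of Canonne et al. (2018).

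For whole networks, learning the distribution takes roughly $2^kN/\epsilon^2$ samples whether or not the graph is known (Canonne et al., 2017). The lower bounds of Ghoshal and Honorio (2017) for recovering a sparse graph are of order $k\log N$. Gao, Wang and Aragam (2025) relate structure learning to CI testing for strongly faithful poly-forests. We know of no earlier separation between the sample exponents with and without an order. Our construction borrows moment matching from Raskhodnikova et al. (2009) and the randomization of matrix products from Kilian (1988).

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $X_S=(X_i)_{i\in S}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Logarithms and $\mathrm{KL}$ are natural. The entropy $H$ and the binary entropy function $h_2$ are in bits. Vector norms are Euclidean.

## 3 Mathematical Preliminaries

### 3.1 Markov blankets and causal models

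**Definition 1 (Blanket discovery).** Let $X\in[\ell]^N$ with $\ell\ge2$, let $Y\in\{0,1\}$, and let $\eta(X)=\mathbb E[Y\mid X]$. For $S\subseteq[N]$, put
$$\Delta(S)=\mathbb E\,\big|\eta(X)-\mathbb E[Y\mid X_S]\big|.$$
The set $S$ is a **Markov blanket** if $\Delta(S)=0$, that is, if $Y$ is independent of $X$ given $X_S$. Suppose a blanket of size at most $k$ is promised to exist. Let $m^*$ be the least number of i.i.d. samples with which some algorithm, for every such distribution, returns $S$ with $|S|\le k$ and $\Delta(S)\le\epsilon$ with probability at least $1-\alpha$.

The quantity $\Delta(S)$ is the total variation distance between $P_{X,Y}$ and $P_XP_{Y\mid X_S}$. Up to a factor of 2, it is the measure used by Choo et al. (2024).

**Definition 2 (Structure discovery).** For a distribution $P$ on $\{0,1\}^N$ and a directed acyclic graph (DAG) $G$, put
$$D(P;G)=\sum_v H(X_v\mid X_{\mathrm{pa}(v)})-H(X)\ \ge 0.$$
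This is the least relative entropy, in bits, from $P$ to a distribution that factorizes along $G$. We call $P$ and $G$ **compatible** if it is zero.

Suppose $P$ is promised to be compatible with a DAG of in-degree at most $k$. Let $m_{\rm free}$ be the least number of samples needed to return, with probability at least $2/3$, a DAG $G$ of in-degree at most $k$ with $D(P;G)\le\epsilon$. Define $m_{\rm ord}$ in the same way, except that an order of the variables is given, and both the promised DAG and the output must respect it.

### 3.2 Concentration and testing bounds

**Proposition 1 (Hoeffding, 1963).** Let the $\xi_i$ be independent with $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2/8}$ for all real $\lambda$. This holds for centered $[0,1]$-valued variables. Then $P\big(\sum_ia_i\xi_i>\|a\|\sqrt{L/2}\big)\le e^{-L}$.

Setting $\lambda=\sqrt2\,G$ and averaging over a standard normal $G$ also gives $\mathbb Ee^{\xi_i^2}\le\sqrt2$.

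**Proposition 2 (McDiarmid and Reed, 2006).** Let $f\ge0$ be a function of independent variables, and let $f_i$ be a function that does not depend on the $i$-th variable. Suppose $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le4f$. Then, for $u>0$,
$$P(f\le\mathbb Ef-u)\le\exp\Big(-\frac{u^2}{2(4\mathbb Ef+u/3)}\Big).$$
In particular, $P(f\le\mathbb Ef/2)\le e^{-\mathbb Ef/34}$.

**Proposition 3 (A form of Fano's inequality).** Consider $M\ge2$ laws $P_\sigma$ and disjoint events $E_\sigma$ with $P_\sigma(E_\sigma)\ge1-\beta$, where $\beta\le0.4$. Then $\max_{\sigma,\sigma'}\mathrm{KL}(P_\sigma\|P_{\sigma'})\gtrsim\log(M/\beta)$.

*Proof.* Fix $\sigma'$. Some $\sigma\ne\sigma'$ has $P_{\sigma'}(E_\sigma)\le\beta/(M-1)$. By data processing, the divergence is at least that between Bernoulli laws with parameters $1-\beta$ and $\beta/(M-1)$. This is at least a positive constant, and at least $0.6\log((M-1)/\beta)-\log2$. ∎

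## 4 Sample Complexity of Markov Blanket Discovery

Let $\epsilon\le1$, $\alpha\le1/3$, $K=\ell^k$ and $L=\log\big(\binom Nk/\alpha\big)$. We will show that $m^*$ has the order of
$$\Psi=\min\left\{\frac{K^{6/7}L^{1/7}}{\epsilon^{8/7}},\ \frac{K^{7/8}L^{1/8}}{\epsilon}\right\}+\frac{\sqrt{KL}+L}{\epsilon^2}.$$

We first compare two variables $A$ and $B$, each taking at most $K$ values. Call one of them *sufficient* if $\mathbb E[Y\mid A,B]$ is a function of it alone.

**Algorithm 1 (Does $B$ refute $A$?).** The input is a sample $(A_i,B_i,Y_i)_{i\le m}$ and a parameter $\tau>0$.

1. For each value $b$, let $c_b$ be the number of samples with $B_i=b$. Pick $n_b=\lfloor c_b/2\rfloor$ of them uniformly at random. Let $I$ be the set of all picked samples.
2. For $i\in I$, let $h_i$ be the mean label of the unpicked samples whose $B$-value is $B_i$.
3. Let $\Pi$ be the orthogonal projection on $\mathbb R^I$ that subtracts the mean within each bin $I_a=\{i\in I:A_i=a\}$.
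4. Declare that $B$ refutes $A$ if $\langle Y_I,\Pi h\rangle>\sqrt{\tau/2}\,\|\Pi h\|$.

**Lemma 1.** *If $A$ is sufficient, then $B$ refutes $A$ with probability at most $e^{-\tau}$.*

*Proof.* Condition on all $(A_i,B_i)$, on $I$, and on the labels outside $I$. The labels in $I$ are independent. Their mean vector is constant on each $I_a$, so it is orthogonal to $\Pi h$. Apply Proposition 1. ∎

In the next three lemmas, $B$ is sufficient and $g(b)=\mathbb E[Y\mid B=b]$. We also write $g$ for the vector $(g(B_i))_{i\in I}$. The power of the test is controlled by $Q=\|\Pi g\|^2$. Put $\kappa=\min(K,m)$.

**Lemma 2.** *Condition on all $(A_i,B_i)$ and on $I$. If $Q\ge8(\sqrt{\kappa\tau}+\tau)$, then $B$ refutes $A$ with probability at least $1-3e^{-\tau}$.*

*Proof.* Let $\lambda=\sqrt{\tau/2}$. On the picked samples with $B_i=b$, the vector $h-g$ has a constant value, which we write as $\xi_b/\sqrt{n_b}$. This value is an average of at least $n_b$ centered labels. Hence the $\xi_b$, of which there are at most $\kappa$, satisfy the hypothesis of Proposition 1.

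Each of the following inequalities fails with probability at most $e^{-\tau}$:
$$\|h-g\|^2\le\kappa+\tau,\qquad\langle\Pi g,h-g\rangle\ge-\lambda\sqrt Q,\qquad\langle Y_I-g,\Pi h\rangle\ge-\lambda\|\Pi h\|.$$
The first follows from $\mathbb E\exp(\sum_b\xi_b^2)\le2^{\kappa/2}$. For the second, write $\langle\Pi g,h-g\rangle=\sum_ba_b\xi_b$ with $a_b=n_b^{-1/2}\sum_{i\in I:B_i=b}(\Pi g)_i$. Cauchy–Schwarz gives $\|a\|^2\le Q$. For the third, condition also on the labels outside $I$.

When all three hold, $\|\Pi h\|\le\sqrt Q+\sqrt{\kappa+\tau}$, and
$$\begin{aligned}\langle Y_I,\Pi h\rangle-\lambda\|\Pi h\|&\ge Q-3\lambda\sqrt Q-2\lambda\sqrt{\kappa+\tau}\\&\ge Q/2-9\tau/4-\sqrt2(\sqrt{\kappa\tau}+\tau)>0.\qquad∎\end{aligned}$$

**Lemma 3.** $P(Q\le\mathbb EQ/4)\le2e^{-\mathbb EQ/68}$.

*Proof.* Deleting a point $i$ from a bin $I_a$ of size $n\ge2$ lowers $Q$ by
$$\frac n{n-1}(g_i-\bar g)^2=\frac{n-1}n(g_i-\bar g')^2,$$
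where $\bar g$ and $\bar g'$ are the bin means before and after the deletion. Deleting a singleton changes nothing. So the decrements lie in $[0,1]$ and sum to at most $2Q$. Given the $B_i$ and $I$, the $A_i$ are independent, and Proposition 2 applies conditionally.

The conditional mean of $Q$ is a function $F(\mathbf n)$ of $\mathbf n=(n_b)_b$ alone. Taking expectations of the decrements gives, for $n_b\ge1$,
$$0\le F(\mathbf n)-F(\mathbf n-\mathbf 1_b)\le1,\qquad\sum_bn_b\big(F(\mathbf n)-F(\mathbf n-\mathbf 1_b)\big)\le2F(\mathbf n).$$
Now regard $F$ as a function of $B_1,\dots,B_m$, and let $F_i$ be its value computed without sample $i$. Removing a sample with value $b$ changes $n_b$ only when $c_b=2n_b$, and then by one. Hence $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le4F$.

By Proposition 2, $F>\mathbb EQ/2$ except with probability $e^{-\mathbb EQ/34}$. On that event, $Q>F/2$ except with conditional probability $e^{-\mathbb EQ/68}$. ∎

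**Lemma 4.** *If $m\ge4$ and $\mathbb E|g(B)-\mathbb E[Y\mid A]|\ge\epsilon$, then $\mathbb EQ\gtrsim\min\{m\epsilon^2,\ m^4\epsilon^4/K^3\}$.*

*Proof.* Let $p_{ab}$ be the law of $(A,B)$, with marginals $p_a$ and $q_b$. We have
$$Q=\sum_a\frac1{|I_a|}\sum_{\{i,j\}\subseteq I_a}(g_i-g_j)^2.$$
Condition on the first two samples being $(a,b)$ and $(a,b')$, with $b\ne b'$. Divide the other samples into two groups, each of size at least $m/8$. Let $E$ be the event that $b$ occurs in the first group and $b'$ occurs in the second.

A group of size $s$ contains $b$ with probability $u\ge\frac12\min(1,sq_b)$. The probability that it contains $b$ and that a given member has $A$-value $a$ is at most $p_{ab}+p_au$. Given that the group contains $b$, its expected number of $A$-values equal to $a$ is therefore at most $sp_{ab}/u+sp_a\le2+3sp_a$. It follows that
$$\mathbb E\big[\#\{i:A_i=a\}\mid E\big]\le6+3mp_a.$$

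On $E$, given all $(A_i,B_i)$, the first two samples are both picked with probability at least $1/9$. Jensen's inequality and symmetry over pairs give
$$\mathbb EQ\gtrsim m^2\sum_{a,b,b'}\frac{p_{ab}\,p_{ab'}}{1+mp_a}\min(1,mq_b)\min(1,mq_{b'})\big(g(b)-g(b')\big)^2.$$
Let $B'$ be a conditionally independent copy of $B$ given $A$. Put
$$\delta=|g(B)-g(B')|,\qquad\omega=\min(1,mp_A,mq_B,mq_{B'}),\qquad\Gamma=\mathbb E[\omega^3\delta^2].$$
The preceding bound gives $\mathbb EQ\gtrsim m\Gamma$.

Jensen's inequality gives $\mathbb E\delta\ge\epsilon$. Also $\mathbb E[\omega^{-1};\omega<1]\le3K/m$, because each of $A,B,B'$ takes at most $K$ values. Using Cauchy–Schwarz on $\{\omega=1\}$, Hölder on $\{\omega<1\}$, and $\delta^4\le\delta^2$, we get
$$\epsilon\le\Gamma^{1/2}+\Gamma^{1/4}(3K/m)^{3/4}.$$
One of the two terms is at least $\epsilon/2$, which proves the lemma. ∎

We now run the whole family of tests on the same data.

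**Algorithm 2 (Blanket discovery).** Set $\tau=L+\log6$. For every ordered pair of $k$-sets $(S,T)$, run Algorithm 1 with $A=X_S$ and $B=X_T$. Return any $S$ that is never refuted, or an arbitrary $k$-set if there is none.

**Theorem 1 (Upper bound).** *There is a universal $C$ such that, given $m\ge C\Psi$ samples, Algorithm 2 returns $S$ with $\Delta(S)\le\epsilon$ with probability at least $1-\alpha$.*

*Proof.* Enlarge the promised blanket to a $k$-set $S^*$. Then $X_{S^*}$ is sufficient in every pair that contains it.

We check the sample size. Clearly $m\epsilon^2\ge C(\sqrt{KL}+L)$. Depending on which branch of the minimum in $\Psi$ applies, $m^4\epsilon^4/K^3$ is at least $C\sqrt{mL}$ or at least $C\sqrt{KL}$. In both cases it is at least $C\sqrt{\kappa L}$. It is also at least $CL$: if $L\le K$ then $L\le\kappa$, and if $L>K$ we use $m\epsilon\ge CL$.

Suppose $\Delta(S)>\epsilon$, and take $A=X_S$ and $B=X_{S^*}$. Since $\tau\asymp L$, Lemma 4 gives $\mathbb EQ\ge68(\sqrt{\kappa\tau}+\tau)$ for large $C$. By Lemmas 2 and 3, $S^*$ fails to refute $S$ with probability at most $5e^{-\tau}$. By Lemma 1, any given set refutes $S^*$ with probability at most $e^{-\tau}$. The family-wise error rate is at most $6\binom Nke^{-\tau}=\alpha$. ∎

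### 4.1 A matching lower bound

**Theorem 2 (Lower bound).** *There is a universal $\epsilon_0>0$ such that $m^*\asymp\Psi$ for all $\ell\ge2$, $k\ge1$, $N\ge2k$, $\epsilon\le\epsilon_0$ and $\alpha\le1/3$.*

*Proof.* By Theorem 1, only the lower bound remains. Write $Y'=2Y-1$.

**Step 1: parities.** Let the covariates be independent and uniform on two symbols, coded as $\pm1$. For each $k$-set $T$, let $\eta=\frac12+2\epsilon\prod_{i\in T}X_i$. The only acceptable output is $T$. Any two of these laws have divergence $O(\epsilon^2)$ per sample, so Proposition 3 gives $m^*\gtrsim L/\epsilon^2$.

This proves the theorem when $K\le C_0L$, for any fixed $C_0$. From now on, assume $K>C_0L$ with $C_0$ large. For small $\epsilon_0$ we also have $m^*\ge3L$. Put $m=8m^*$ and $\theta=10^4\epsilon\le1/2$.

**Step 2: cells.** An *edge of direction $i$* is a pair of points of $[\ell]^k$ that differ only in coordinate $i$. Each direction has at least $K/3$ pairwise disjoint edges, and any edge meets at most two of these. So we can greedily choose $\lfloor K/(6k)\rfloor$ edges of each direction, all disjoint. Call them *cells*, and let $n$ be their number. Since $L\ge k\log2$, we have $n\asymp K$. Fix a point $o$ that lies in no cell.

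Let $r=\lfloor N/k\rfloor\ge2$. Index $kr$ covariates as $X_{i,j}$ with $i\in[k]$ and $j\in[r]$, and make the others constant. A sample first selects a cell $z$ with weight $w_z$, or selects $o$ with weight 1, with probability proportional to weight.

- If it selects $o$, then $X_{i,j}=o_i$ for all $i,j$, and $Y$ is a fair coin.
- If it selects a cell $z$ of direction $i$, then $X_{i',j}$ equals the $i'$-th coordinate of $z$ for all $i'\ne i$. Each $X_{i,j}$ is one of the two $i$-th coordinates of $z$, as specified by a sign $\xi_j$.

There is a hidden vector $\sigma\in[r]^k$. In a cell of direction $i$, the signs will be independent, and $Y$ will depend on them only through $\xi_{\sigma_i}$. The covariates in $S_\sigma=\{(i,\sigma_i):i\in[k]\}$ reveal both the cell and this sign. So $S_\sigma$ is a blanket.

We use two priors. Under each, the cells receive independent parameters.

*Prior I.* Every cell is *light*, with weight $1/n$. Its signs are uniform, and $\mathbb E[Y'\mid\xi]=s\theta\xi_{\sigma_i}$. The parameter $s$ is a uniform sign.

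*Prior II.* Draw independent $u_1,\dots,u_r$, equal to $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. The sign $\xi_j$ has mean $u_j/4$. With probability $\rho=\min(1/100,m/n)$ the cell is *heavy*: its weight is $1/m$, and $Y$ is an independent fair coin. Otherwise the cell is *light*: its weight is $\theta/n$ and, with $u=u_{\sigma_i}$ and a uniform sign $s$,
$$P(\xi_{\sigma_i}=x,\,Y'=y)=\frac14\Big(1+\frac{u(x+sy)}4+\frac{sxy}{16}\Big).\tag{1}$$
These probabilities are positive, and $|\mathrm{Cov}(\xi_{\sigma_i},Y')|=|1-u^2|/16\ge1/16$.

**Step 3: a successful algorithm nearly recovers $\sigma$.** By the Chernoff bound, there are at most $6n\rho$ heavy cells except with probability $2^{-6n\rho}\le e^{-3L}$. In that case at most $n/16$ cells are heavy, and the total weight is at most 8.

Suppose $S$ omits at least $k/8$ elements of $S_\sigma$. Then the relevant sign is omitted in at least $n/16$ light cells. Within such a cell, $\pi=\mathbb E[Y\mid X_S]$ is independent of that sign. Hence
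$$\mathbb E\big[|\eta-\pi|\,\big|\,z\big]\ge\tfrac12\big|\mathrm{Cov}(\eta-\pi,\xi_{\sigma_i}\mid z)\big|=\tfrac14\big|\mathrm{Cov}(Y',\xi_{\sigma_i}\mid z)\big|.$$
Under either prior, summing over these cells gives $\Delta(S)\ge\theta/8192>\epsilon$.

Now draw independent $\mathrm{Poisson}(mw_z)$ numbers of samples from the cells, and $\mathrm{Poisson}(m)$ from $o$. There are at least $m^*$ samples except with probability $e^{-m^*}\le e^{-3L}$. Give a random $m^*$ of them to an optimal algorithm. Averaged over the prior, its output omits fewer than $k/8$ elements of $S_\sigma$ with probability at least $1-\alpha-2e^{-3L}\ge1-1.2\alpha$.

The output has size at most $k$, so these events are disjoint for vectors $\sigma$ at Hamming distance at least $k/4$. The Gilbert–Varshamov bound supplies at least $r^{k/6}$ such vectors. Since $L\asymp k\log r+\log(1/\alpha)$, Proposition 3 gives $\sigma,\sigma'$ whose averaged sample laws satisfy
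$$\mathrm{KL}\gtrsim L.\tag{2}$$

This divergence is a sum over cells. A cell of direction $i$ contributes only if $j=\sigma_i$ differs from $j'=\sigma'_i$. Given the cell's sample count, the signs other than $\xi_j,\xi_{j'}$ are independent of the remaining data and have the same law in both cases. So we need only consider the sequence of triples $(\xi_j,\xi_{j'},Y')$. We bound its divergence by the $\chi^2$ divergence.

**Step 4: Prior I.** Let $\lambda=m/n$. If $\lambda\theta^2>1$, then $m\gtrsim K/\epsilon^2\ge\sqrt{KL}/\epsilon^2$. Suppose instead that $\lambda\theta^2\le1$. Given $q$ samples in a cell, the likelihood ratio against the uniform law is
$$\Lambda_j=\frac12\sum_{s=\pm1}\prod_{a=1}^q\big(1+s\theta\,\xi_j^{(a)}Y'^{(a)}\big)\ge(1-\theta^2)^{q/2}.$$
Under the uniform law it has mean 1 and variance $v_q=\frac12[(1+\theta^2)^q+(1-\theta^2)^q]-1$. Put $\gamma=(1-\theta^2)^{-1/2}$. The cell's $\chi^2$ divergence is at most
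$$4\,\mathbb E_{q\sim\mathrm{Poisson}(\lambda)}[\gamma^qv_q]=4e^{\lambda(\gamma-1)}\big(\cosh(\lambda\gamma\theta^2)-1\big)\lesssim\lambda^2\theta^4.$$
By (2), $L\lesssim m^2\epsilon^4/K$. So $m\gtrsim\sqrt{KL}/\epsilon^2$ in both cases.

**Step 5: Prior II.** Let $\lambda=m\theta/n$. If $\lambda>1$, then $m\gtrsim K/\epsilon\ge K^{7/8}L^{1/8}/\epsilon$. Suppose instead that $\lambda\le1$.

In a light cell, the probability of a sequence of at most three samples is a polynomial of degree at most three in $u$. We may therefore replace $u$ by a uniform sign, which has the same first three moments. For $u=\pm1$, the table (1) factors as $\frac14(1+ux/4)(1+suy/4)$, and $u$ and $su$ are independent. So the three sequences of values of $\xi_j$, $\xi_{j'}$ and $Y'$ are independent, and the first two have the same law. Thus $\sigma$ and $\sigma'$ give equal probability to every outcome with at most three samples.

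For $q\ge4$, the absolute differences between the probabilities of outcomes with $q$ samples sum to at most $2\lambda^q/q!$. Because the cell may be heavy, each such outcome has probability at least $\rho e^{-1}32^{-q}/q!$. The cell's $\chi^2$ divergence is therefore at most
$$\frac{4e}\rho\sum_{q\ge4}\frac{(32\lambda^2)^q}{q!}\lesssim\frac{\lambda^8}\rho.$$
Summing over cells, and using $1/\rho\le100+n/m$, gives
$$\mathrm{KL}\lesssim\frac{m^8\theta^8}{n^7}+\frac{m^7\theta^8}{n^6}.\tag{3}$$
By (2), one of these terms is $\gtrsim L$. This gives the minimum in $\Psi$, and Steps 1 and 4 give the other terms. ∎

## 5 Sample Complexity of Structure Discovery

With a known order, each node poses a separate blanket problem.

**Theorem 3 (Known order).** *For $\epsilon\le1$, we have $m_{\rm ord}\le2^{6k/7}\,\mathrm{poly}(N/\epsilon)$. There is a universal $\epsilon_1\in(0,1)$ such that $m_{\rm ord}\gtrsim2^{6k/7}$ whenever $\epsilon\le\epsilon_1$, $N\ge11k$ and $k$ is large.*

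*Proof.* For a DAG respecting the order,
$$D(P;G)=\sum_v\big[H(X_v\mid X_{\mathrm{pa}(v)})-H(X_v\mid X_{<v})\big].\tag{4}$$
Let $\Delta_v$ be the blanket error of $\mathrm{pa}(v)$ among the predecessors of $v$. The inequality $|h_2(x)-h_2(y)|\le h_2(|x-y|)\le2\sqrt{|x-y|}$ shows that the $v$-th term is at most $2\sqrt{\Delta_v}$. Pinsker's inequality shows that it is at least $2\Delta_v^2$.

For the upper bound, give each node with at most $k$ predecessors all of them as parents. For every other node, apply Theorem 1 with accuracy $(\epsilon/(2N))^2$ and error probability $1/(3N)$.

For the lower bound, order the variables as $Z\in\{0,1\}^{k-1}$, then $r=10k$ signs $\xi_j$, then $Y$, then constants. One value of $Z$ plays the role of $o$. The other $n=2^{k-1}-1$ values are cells. Draw them from Prior II with $\theta=1/2$, $m=8\max(m_{\rm ord},k)$, and a single hidden index $\sigma\in[r]$. This network has in-degree at most $k$.

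By the calculation in Step 3, omitting $\xi_\sigma$ from the parents of $Y$ gives blanket error at least $\theta/8192$, except with probability $o(1)$ over the prior. For small $\epsilon_1$, (4) shows that the algorithm must include $\xi_\sigma$ with probability at least $2/3-o(1)$. Under any fixed $\sigma'$, some index $\sigma$ is included with probability at most $k/r=1/10$. So two of the averaged sample laws have $\mathrm{KL}\gtrsim1$. Either $m\theta>n$ or (3) applies, and in both cases $m\gtrsim2^{6k/7}$. ∎

### 5.1 The effect of an unknown order

We build a reversible computation whose state splits into independent blocks at the end with the smaller total block entropy. Finding a good DAG requires knowing which end that is, and a few samples reveal almost nothing about it.

Let $k$ be large, and put $t=\lceil\sqrt k\rceil$.

**Lemma 5.** *There are two laws $\nu_0,\nu_1$ on subspaces of $\mathbb F_2^{t+1}$ whose mean dimensions satisfy $\mu_0\ge t/3$ and $\mu_1\ge\mu_0+1/10$, with the following property. Drawing a subspace, and then $t$ independent uniform vectors from it, gives the same law of vectors under $\nu_0$ and $\nu_1$.*

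*Proof.* Write $p(y)=\prod_{j=0}^t(y-2^{-j})=\sum_ac_ay^a$. The coefficients alternate in sign and $p(1)=0$. So their positive and negative parts both have mass $\Sigma=\prod_{j=1}^t(1+2^{-j})\le e$.

Under $\nu_1$, choose dimension $a$ with probability $\max(c_a,0)/\Sigma$. Under $\nu_0$, use $\max(-c_a,0)/\Sigma$. Then choose a uniform subspace of that dimension. Since $c_t\le-1$, we have $\mu_0\ge t/e$. Also,
$$\mu_1-\mu_0=\frac{p'(1)}\Sigma=\frac1\Sigma\prod_{j=1}^t(1-2^{-j})\ge\frac{0.28}e>\frac1{10}.$$

Given dimension $a$, a fixed $t$-tuple of rank $j$ has probability
$$2^{-at}\prod_{i=0}^{j-1}\frac{2^a-2^i}{2^{t+1}-2^i}.$$
This is a polynomial of degree at most $t$ in $2^{-a}$. Its two expectations agree, since $\sum_ac_a2^{-ai}=p(2^{-i})=0$ for $0\le i\le t$. ∎

**The gadget.** Put $w=k^3(t+1)$ and $s=2k$. A gadget of *type* $(x,y)\in\{0,1\}^2$ is a distribution with the following random parameters.

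- The subspace $U\subseteq\mathbb F_2^w$ is the product of $k^3$ independent subspaces drawn from $\nu_x$. Independently, $V$ is such a product drawn from $\nu_y$. Put $d=\min(\dim U,\dim V)$.
- The maps $\phi:\mathbb F_2^d\to U$ and $\psi:\mathbb F_2^d\to V$ are independent uniform linear injections. A fixed rule selects $M\in GL_w(\mathbb F_2)$ with $M\phi=\psi$.
- The matrices $M_1,\dots,M_s\in GL_w(\mathbb F_2)$ are uniform subject to $M_s\cdots M_1=M$.

For every $j$, these parameters satisfy
$$(M_i)_{i\ne j}\text{ are i.i.d. uniform and independent of }(U,V,\phi,\psi).\tag{5}$$

To sample from the gadget, draw a uniform $\zeta\in\mathbb F_2^d$. Set $W_0=\phi\zeta$ and $W_j=M_jW_{j-1}$, so that $W_s=\psi\zeta$.

We break each *stage* $W_{j-1}\mapsto W_j$ into local steps. By Gaussian elimination, every invertible matrix is a product of at most $w^2$ operations that add one coordinate to another. List all such operations, and repeat the list $w^2$ times. For each matrix, fix a subsequence whose product is that matrix. Stage $j$ runs through the list, performing the operations selected for $M_j$ and copying the state at the other steps. Call the bits of its intermediate states *wires*. A stage has at most $w^5$ wires.

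Finally, we mask the wires. Put $b=\lceil\log_2(t^2w^5)\rceil=O(\log k)$. Each wire $e$ has one more parameter, an independent uniform table $F_e:\{0,1\}^b\to\{0,1\}$. In each sample, the wire draws a fresh uniform *key* $R_e\in\{0,1\}^b$.

The observed variables are the bits of $W_0,\dots,W_s$, the bits of all keys, and the masked bits $\mathrm{value}(e)\oplus F_e(R_e)$. There are at most $k^{19}$ of them.

By Hoeffding's inequality and Lemma 5, the following hold except with probability $e^{-\Omega(k^2)}$:
$$d\ge k^3;\qquad d=\dim U\text{ in type }(0,1);\qquad d=\dim V\text{ in type }(1,0).\tag{6}$$

**Lemma 6.** *Draw the parameters of a gadget, and then a fixed number of samples, at most $t$, from it. The laws of these samples under any two types are within total variation distance $O(2^{-2k})$.*

*Proof.* It suffices to treat $t$ samples. First consider only the endpoints $(W_0,W_s)$, and condition on $U$ and $V$. The $t$ vectors $\zeta$ are linearly independent except with probability $2^{t-d}$. When they are, their images under $\phi$ and $\psi$ are two independent tuples, uniform among the linearly independent $t$-tuples in $U$ and in $V$. So the endpoints are within $3\cdot2^{t-d}$ of independent uniform draws from $U$ and $V$. By Lemma 5 and (6), their averaged laws under any two types are within $e^{-\Omega(k^2)}$.

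Call a stage *hidden* if each of its wires draws $t$ distinct keys. The stages are hidden independently, each with probability at least $1-w^5\binom t22^{-b}\ge1/2$. So some stage is hidden except with probability $2^{-2k}$.

Condition on keys for which stage $j$ is hidden. The masked bits of that stage are uniform and independent of all other observations. All other observations are determined by the endpoints, the matrices $(M_i)_{i\ne j}$, and the tables of the other stages. By (5), the full sample is obtained from the endpoints by a random map that does not depend on the type. Such a map cannot increase total variation distance. ∎

For a DAG $G$ on the gadget's variables, let $e_{xy}(G)$ be the expectation of $D(P;G)$ over gadgets $P$ of type $(x,y)$.

**Lemma 7.** *Every DAG $G$ of in-degree at most $k$ satisfies $e_{01}(G)+e_{10}(G)\ge k^3/11$.*

*Proof.* Fix a set $S$ of at most $k+1$ variables. Some stage $j$ has no key bit or masked bit in $S$. Split $S$ into the variables $S_-$ before this stage and the variables $S_+$ after it.

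The state bits underlying $S_-$ are linear functionals of $W_0$, determined by $M_1,\dots,M_{j-1}$. Let $\mathcal A$ be the span of their restrictions to $U$. Similarly, those underlying $S_+$ are functionals of $W_s$, determined by $M_{j+1},\dots,M_s$. Let $\mathcal B$ be the span of their restrictions to $V$. Then $|\mathcal A\times\mathcal B|\le2^{k+1}$.

A uniform linear map from $\mathbb F_2^d$ into $U$ or $V$ is injective with probability at least $1/4$. So, by (5), each nonzero pair $(f,f')\in\mathcal A\times\mathcal B$ satisfies $f\phi=f'\psi$ with conditional probability at most $4\cdot2^{-d}$. By (6) and a union bound, no such pair exists except with probability $e^{-\Omega(k^2)}$.

Fix parameters for which no such pair exists. Bases of $\mathcal A$ and $\mathcal B$, evaluated at $W_0$ and $W_s$, then give independent uniform bits. Thus $X_{S_-}$ and $X_{S_+}$ are independent. The first has the law it would have if $W_0$ were uniform on $U$, and the second the law it would have if $W_s$ were uniform on $V$. Averaging over the parameters gives
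$$\mathbb E\,H(X_S)=a_S(x)+a'_S(y)\pm e^{-\Omega(k^2)}$$
for some functions $a_S$ and $a'_S$.

The sum $\sum_vH(X_v\mid X_{\mathrm{pa}(v)})$ is a signed sum of at most $2k^{19}$ such entropies. The joint entropy of the gadget is $d$ plus the number of key bits. Writing $d_{xy}$ for the mean of $d$, we obtain
$$e_{01}+e_{10}-e_{00}-e_{11}=d_{00}+d_{11}-d_{01}-d_{10}+o(1).$$
We have $d_{01},d_{10}\le k^3\mu_0$. The dimensions of $U$ and $V$ have standard deviation $O(k^2)$, so $d_{xx}\ge k^3\mu_x-O(k^2)$. Since $e_{00},e_{11}\ge0$, it follows that $e_{01}+e_{10}\ge k^3/10-O(k^2)$. ∎

**Theorem 4 (Unknown order).** *For $\epsilon\le1$, $N\ge k^{20}$ and large $k$,*
$$2^{k-2\sqrt k-2}\le m_{\rm free}\le2^k\,\mathrm{poly}(N/\epsilon).$$
*The lower bound holds even when $P$ is promised to be compatible with one of two given DAGs.*

*Proof.* The upper bound is the classical plug-in argument. With $O((2^k+k\log N)/\delta^2)$ samples, all marginals on at most $k+1$ variables are learned within total variation distance $\delta$, with probability at least $2/3$. Their entropies are then accurate within $(k+1)\delta+h_2(\delta)\le(k+3)\sqrt\delta$. A DAG of in-degree at most $k$ that minimizes the empirical sum of conditional entropies has $D(P;G)\le4N(k+3)\sqrt\delta$. Choose $\delta$ to make this $\epsilon$.

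For the lower bound, let $Z$ be uniform on $\{0,1\}^{k-t}$. For each value $z$, draw an independent gadget $P_z$, and use it as the law of the gadget variables given $Z=z$. Make all remaining variables constant. We compare two priors: all gadgets have type $(0,1)$, or all have type $(1,0)$.

*The promise holds.* In type $(0,1)$, by (6), with probability $1-o(1)$ every gadget has $W_0$ uniform on $U$. The blocks of $W_0$ are then independent given $Z$. So a bit of $W_0$ needs only $Z$ and at most $t$ earlier bits of its block as parents. Keys need no parents. Every later state bit or masked bit is determined by $Z$ and at most $3b+2\le t$ variables at fixed positions. Hence $P$ is compatible with a fixed DAG of in-degree at most $k$. Each local step is its own inverse, so the same argument, run backward from $W_s$, handles type $(1,0)$.

*A good output reveals the type.* Let $G'$ be the restriction of the output $G$ to the gadget variables. Conditioning on $Z$ cannot increase entropy, and $H(Z)\le k$. Therefore
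$$D(P;G)\ge2^{-(k-t)}\sum_zD(P_z;G')-k.$$
For fixed $G'$, the summands are i.i.d. and lie in $[0,k^{19}]$. There are at most $2^{k^{38}}$ choices of $G'$. By Hoeffding's inequality, with probability $1-o(1)$ the average is within 1 of its mean for all of them at once.

On this event, a successful output has $e_{01}(G')\le k+2$ under the first prior, and $e_{10}(G')\le k+2$ under the second. By Lemma 7, no DAG satisfies both. So a successful algorithm identifies the prior with probability at least $2/3-o(1)$.

*The samples do not reveal the type.* Suppose $m\le2^{k-2\sqrt k-2}$, so that $m\le\frac12\,2^{(k-t)t/(t+1)}$. Some value of $Z$ occurs more than $t$ times with probability at most $m^{t+1}2^{-(k-t)t}\le2^{-t-1}$. Otherwise, condition on the values of $Z$ and apply Lemma 6 to each of the independent gadgets. The two averaged sample laws are within $2^{-t-1}+O(m2^{-2k})=o(1)$ in total variation. This contradicts the previous paragraph. ∎

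Combining Theorems 3 and 4 gives the value of the order.

**Corollary 1 (Value of a causal order).** *Fix $\epsilon\le\epsilon_1$, and let $k\to\infty$ with $k^{20}\le N\le2^{o(k)}$. Then*
$$m_{\rm ord}=2^{(6/7+o(1))k}\qquad\text{and}\qquad m_{\rm free}=2^{(1+o(1))k}.$$

## 6 Closing Remarks

Under a sparsity prior alone, a Bonferroni-corrected family of pairwise tests finds an approximate Markov blanket with the optimal number of samples, up to constants. A causal order carries this sublinear rate over to the whole graph. Without the order, no algorithm improves on the exponent of the plug-in method.

These are worst-case statistical results. Algorithm 2 searches over all $k$-sets and is not efficient for large $k$. Corollary 1 determines exponents only. The construction for Theorem 4 uses deterministic mechanisms and a large polynomial number of variables, and we do not know whether the separation persists when all conditional probabilities are bounded away from 0 and 1.
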